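# Worst-case horizons and discount factors for causal inference on a single network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far ahead a trial on one network of $N$ units, followed for $T$ rounds, can predict the effect of a local treatment policy. Each unit responds to $k$ contacts and influences $k$ units. As in Bibaut et al. (2021), all units share a transition density that is Lipschitz, bounded away from zero and of bounded sectional variation. The initial law is known and has bounded neighborhood densities.

Let $n=NT$ and $m=k^\tau\le N$. In the worst case over directed networks, initial laws and policies, the minimax error for the mean outcome at time $\tau$ is
$$\min\{1,\ \sqrt{m/n}+m^{3/2}/n\}.$$
The upper bound holds up to logarithms for $T\ge12$, under fair-coin randomization and without mixing assumptions. The lower bound holds for every adaptive design, up to a factor $m^{\varepsilon}$, when $k$ divides $N$ and the constants of the function class are large enough given $\varepsilon$.

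We deduce that the $\gamma$-discounted mean is estimable at rate $(NT)^{-1/2}$ up to logarithms, uniformly in $N$ and for every value of the class constants, if and only if $\gamma\le k^{-3/4}$. Yet its efficiency bound is $O(1/(NT))$ for all $\gamma<k^{-1/2}$. For independent uniform initial states and fixed treatment schedules, the critical discount factor is $k^{-1/2}$.

## 1 Introduction

An experimenter treats $N$ connected units for $T$ rounds. She wants the mean outcome that another policy would produce at time $\tau$, or the discounted sum of these means. Bibaut, Petersen, Vlassis, Dimakopoulou and van der Laan [1] develop inference for this problem when all units share one transition density. They propose $NT$ as the effective sample size and model the density by a Lipschitz function of bounded sectional variation. They regard the analysis of the discounted parameter as a consequence of the fixed-horizon analysis.

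With $k$ contacts per unit, their bound on the canonical gradient has order $\tau k^\tau$ [1, Section 4.1]. It is summable against a discount factor $\gamma$ only if $\gamma<1/k$. We determine how far this dependence on the horizon can be improved.

**Motivating example.** A health agency runs a short trial in a large city, and values a campaign by its discounted effect. Each household reacts to a few others, and the initial conditions share a common cause, such as the weather. Can enrolling more households replace running the trial for longer?

### 1.1 Existing work

**Causal inference with temporal and network dependence.** The model of [1] builds on van der Laan [2]. Its limit theorem concerns fixed $N$ and $\tau$. Li and Wager [3] and Paschalidis, Daskalakis and Shah [4] control long horizons through contraction conditions, which prevent perturbations from growing. Recent minimax theories for network experiments [5, 6] are design-based and concern a single assignment of treatments.

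**Estimation of functionals.** Ibragimov, Nemirovski and Khasminskii [7] and Koltchinskii and Li [8] give smoothness thresholds for root-$n$ estimation. Their lower bounds range over all functionals of a given smoothness, and do not say which functionals a network can realize. We borrow the sample-split Taylor expansion of [8], which is related to higher-order influence functions [9]. We also use moment-matched priors [10, 11] and hyperbolic-cross approximation [12].

**Amplification on trees.** Amplifying a small bias by composing local rules goes back to Moore and Shannon [13]. The growth rate $\sqrt k$ below reflects the same competition between mean and variance as the Kesten–Stigum threshold [14].

### 1.2 Contributions and comparison with past work

Under the assumptions of Section 2, we obtain three results.

1. The standard deviation of the canonical gradient grows at most like $k^{\tau/2}$. Smooth, strictly positive transition densities approach this rate of amplification.
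2. A common initial shock creates a second source of error, of order $k^{3\tau/2}/n$. The efficiency bound does not detect it, and no adaptive design removes it.
3. Estimators based on fair-coin randomization match both terms, with no mixing, stationarity or contraction assumption.

The upper bounds lose logarithms. The lower bounds lose an arbitrarily small power and require large class constants. To our knowledge, matching horizon exponents were not previously known in this model.

We work in the bounded-contact model of [1, Section 2.4.1], without the context-sufficiency and mixing conditions imposed later in that paper. Our results concern uniformity in $N$ and $\tau$, so they do not contradict its limit theorem.

### 1.3 Paper organization

Section 2 formulates the problem, and Section 3 bounds the derivatives of the target. Sections 4 and 5 give the lower and upper bounds. Section 6 derives the critical discount factors. The longer proofs are in the appendices.

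## 2 Problem formulation

### 2.1 Observed data

Fix $k\ge2$, and let $I=[-1/2,1/2]$ and $n=NT$. Unit $i$ has a known ordered list $F(i)$ of $k$ distinct contacts, and each unit appears in $k$ lists. The initial states $L(0)\in I^N$ are drawn from a known law $\nu$.

In round $t$, the experimenter assigns treatments $A(t,i)\in\{0,1\}$ and observes outcomes $L(t,i)\in I$. Write
$$Z(t,i)=(L(t-1,j))_{j\in F(i)},\quad C(t,i)=(A(t,i),Z(t,i)),\quad X(t,i)=(C(t,i),L(t,i)).$$
We equip $\mathcal X=\{0,1\}\times I^{k+1}$ with counting times Lebesgue measure, and write $\|\cdot\|_r$ for the $L_r$ norm.

A *design* is any rule, possibly randomized, that chooses the vector $A(t)$ from the observed past. The *coin design* uses independent fair coins.

### 2.2 Statistical model

The sectional variation norm $\|f\|_v$ of a function on a cube is the total variation of the signed measure $df$ such that $f(x)=\int\mathbf 1\{y\le x\}\,df(y)$. On $\mathcal X$, we take the maximum over the two arms. This norm dominates the supremum norm, is submultiplicative, and does not increase when some coordinates are fixed.

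Let $\mathcal Q_M$ be the convex set of conditional densities $q(l\mid c)$ that are $M$-Lipschitz on each arm and satisfy $q\ge1/M$ and $\|q\|_v\le M$.

**Assumption 1 (Homogeneity).** Given the past and $A(t)$, the $L(t,i)$ are independent with densities $q(\cdot\mid C(t,i))$, for an unknown $q\in\mathcal Q_M$.

**Assumption 2 (Initial overlap).** Under $\nu$, each $Z(1,i)$ has a density bounded by $M$.

For $t\ge2$, the density of $Z(t,i)$ lies in $[M^{-k},M^k]$ however treatments are assigned. The density-ratio condition of [1] therefore holds under the coin design when $T\ge2$, uniformly in $N$ and $\tau$.

### 2.3 Target parameters and minimax risk

**Assumption 3 (Local policy).** Given the past, the known policy $g^*$ draws the $A(t,i)$ independently from laws $g^*_{t,i}(\cdot\mid Z(t,i))$.

Starting from $\nu$, define
$$\Psi_\tau(q)=\frac1N\sum_iE_{q,g^*}L(\tau,i),\qquad \Psi^\gamma(q)=\sum_{\tau\ge1}\gamma^{\tau-1}\Psi_\tau(q),\qquad \gamma=k^{-\kappa}\in(0,1).$$
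For either parameter, let
$$\mathcal R(\Psi)=\sup_{F,\nu,g^*}\ \inf_{\text{design},\,\widehat\Psi}\ \sup_{q\in\mathcal Q_M}E_q|\widehat\Psi-\Psi(q)|.$$

A triple $(F,\nu,g^*)$ is *simple* if the initial states are independent and uniform on $I$, and $g^*$ is a fixed schedule of treatments. We write $\mathcal R^\circ$ when the first supremum is restricted to simple triples. The corresponding rates are
$$r_n(m)=\min\Big\{1,\sqrt{\frac mn}+\frac{m^{3/2}}n\Big\},\qquad r_n^\circ(m)=\min\Big\{1,\sqrt{\frac mn}\Big\}.$$

The symbol $\lesssim$ hides constants depending only on $k,M,\gamma$ and, where it appears, $\varepsilon$. The symbol $\lessapprox$ also hides a fixed power of $\log n$.

## 3 Structural properties of the target parameter

Fix $\tau$, and write $\Psi=\Psi_\tau$ and $m=m_\tau=\min\{k^\tau,N\tau\}$. The *cone* $V$ of unit $i$ consists of the nodes $\alpha=(t,j)$, $1\le t\le\tau$, such that $j$ is reached from $i$ in exactly $\tau-t$ steps along contact lists. Thus $|V|\le m$, and
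$$E_{q,g^*}L(\tau,i)=\int l_{(\tau,i)}\prod_{\alpha\in V}q(x_\alpha)\,g^*_\alpha(a_\alpha\mid z_\alpha).\tag{1}$$
The integral is over $\nu$ and over the treatments and states in $V$.

Formula (1) extends $\Psi$ to a polynomial on bounded complex functions on $\mathcal X$. We denote its derivatives by $D^j\Psi$. A function or signed measure is *centered* if it integrates every bounded function of $c$ alone to zero.

**Lemma 1 (Derivatives of all orders).** Let $p\in\mathcal Q_M$, $\rho=1/(2M\sqrt m)$, and $(r,r')\in\{(2,2),(3/2,3)\}$. Let $u,w$ be real, bounded and centered. For every complex centered $v$ with $\|v\|_\infty\le\rho$,
$$|D\Psi(p+v)[u]|\lesssim m^{1/r}\|u\|_r,\qquad |D^2\Psi(p+v)[u,w]|\lesssim m^{1/r}\|u\|_r\,\sqrt m\,\|w\|_{r'}.\tag{2}$$
If $v_1,\dots,v_j$ are centered with $\|v_i\|_\infty\le\rho/10$, then $D^{j+1}\Psi(p)[v_1,\dots,v_j,u]$ and $D^{j+2}\Psi(p)[v_1,\dots,v_j,u,w]$ satisfy the respective bounds in (2) multiplied by $j!\,3^{-j}$.

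**Proposition 1 (Efficiency bound).** Under the coin design with $T\ge2$, the canonical gradient of $\Psi_\tau$ has variance $\lesssim m_\tau/n$. If $\gamma<k^{-1/2}$, that of $\Psi^\gamma$ has variance $\lesssim1/n$.

*Proof.* The score in a centered direction $u$ is the martingale $\sum_{t,i}(u/q)(X(t,i))$, whose variance is $\gtrsim n\|u\|_2^2$. The variance of the canonical gradient is the supremum over $u$ of $(D\Psi(q)[u])^2$ divided by the variance of the score. Apply (2) with $r=2$. For $\Psi^\gamma$, use $\sum_\tau\gamma^\tau k^{\tau/2}<\infty$, which also justifies termwise differentiation. ∎

For simple triples, the derivative is controlled by the weaker norm
$$\|u\|_*=\sup\Big\{\Big|\int u\phi\Big|:\|\phi\|_v\le1\Big\}.$$

**Lemma 2.** For a simple triple and $p,q\in\mathcal Q_M$, we have $|\Psi(p)-\Psi(q)|\lesssim\sqrt m\,\|p-q\|_*$.

## 4 Lower bounds for all adaptive designs

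### 4.1 An amplifying network

Suppose that $k$ divides $N$ and $k^\tau\le N$. Number the units $0,\dots,N-1$, and take
$$F(i)=(ki,ki+1,\dots,ki+k-1)\bmod N.$$
There are $N/k$ disjoint lists, each used by $k$ units. Every cone at time $\tau$ is a complete $k$-ary tree.

The *common-shock* initial law sets $L(0,i)=U_{i\bmod k}$, with $U$ uniform on $I^k$. Then $Z(1,i)=U$ for all $i$, so Assumption 2 holds. The schedule $g^\tau$ gives everyone arm 1 in rounds $2,\dots,\tau$, and arm 0 in all other rounds.

Fix $1<\lambda<\beta<\sqrt k$, and put $\delta=1/(8k)$. Choose a smooth odd function $f$ with $0\le f'\le1$, $|f|\le1.1\delta$, and $f(x)=x$ on $[-\delta,\delta]$. For $0<\eta\le\delta/2$, let $\chi$ be a smooth even density supported in $[-\eta,\eta]$. Given $\theta:I^k\to[-1,1]$, define
$$\begin{aligned}
q_\theta(l\mid0,z)&=\eta+(1-\eta)\Big\{\tfrac{1+\theta(z)}2\chi(l-\eta)+\tfrac{1-\theta(z)}2\chi(l+\eta)\Big\},\\
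q_\theta(l\mid1,z)&=\eta+(1-\eta)\,\chi\Big(l-\tfrac\beta k\textstyle\sum_jf(z_j)\Big).
\end{aligned}\tag{3}$$
Arm 0 emits a noisy sign with mean $\theta(z)$. Arm 1 averages and magnifies the states of the contacts.

Let $G_t(x)$ be the mean at the root of a complete $k$-ary tree with $t$ levels, when the leaves receive arm 0 with $\theta\equiv x$ and all other nodes receive arm 1.

**Lemma 3 (Amplification).** For small enough $\eta$, there is $c_0>0$ such that, for all $t\ge1$ and $x\in[0,1]$,
$$G_t(0)=0,\qquad G_t(x)\ge c_0\min\{1,\lambda^tx\}.$$

Under $g^\tau$ and the common shock, conditioning on $U$ gives
$$\Psi_\tau(q_\theta)=\int_{I^k}G_\tau(\theta(z))\,dz.\tag{4}$$
For constant $\theta$, formula (4) holds under every initial law.

### 4.2 The minimax lower bound

**Theorem 1.** For each $\varepsilon\in(0,1)$, there is $M_0(k,\varepsilon)$ with the following property. If $M\ge M_0$, $k$ divides $N$, $T\ge1$, and $m=k^\tau\le N$, then
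$$\mathcal R(\Psi_\tau)\gtrsim m^{-\varepsilon}r_n(m),\qquad \mathcal R(\Psi^\gamma)\gtrsim m^{-\kappa-\varepsilon}r_n(m).$$
The same bounds hold for $\mathcal R^\circ$ with $r_n^\circ$ in place of $r_n$.

The term $m^{3/2}/n$ has a simple interpretation. The network amplifies a bump of height about $m^{-1/2}$ to order one. The variation bound allows $\sqrt m$ such bumps, and the trial cannot resolve a bump of volume $m/n$. The common shock lands on one of them with probability $m^{3/2}/n$.

## 5 Construction and analysis of the estimators

Throughout this section, we use the coin design and assume $T\ge12$. We also take $n$ larger than a constant, since the final bounds are trivial otherwise.

### 5.1 Haar projections

Let $E_j$ average over the dyadic subintervals of $I$ of length $2^{-j}$, with $E_{-1}=0$. For a multi-index $\mathbf j\in\mathbb N_0^{k+1}$ with sum $|\mathbf j|$, define on each arm
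$$Q_{\mathbf j}=\bigotimes_i(E_{j_i}-E_{j_i-1}),\qquad \Pi_s=\sum_{|\mathbf j|\le s}Q_{\mathbf j}.$$
These orthogonal projections also act on signed measures. They preserve functions of $c$ alone, and hence preserve centeredness.

Put $\|\mu\|_\square=\max_R|\mu(R)|/\sqrt{|R|}$, where $R$ ranges over dyadic boxes in one arm with volume $|R|\ge1/n$. We identify a function with the measure of which it is the density.

**Lemma 4.** For $2^s\le n$ and $1\le r\le\infty$,
$$\|\Pi_sf\|_r\lessapprox\|f\|_r,\qquad \|\Pi_s\mu\|_\infty\lessapprox2^{s/2}\|\mu\|_\square,\qquad \|f-\Pi_sf\|_1\lessapprox2^{-s}\|f\|_v.$$
If $\|f\|_v\lesssim1$ and $\|f\|_\square\lessapprox n^{-1/2}$, then $\|f\|_3\lessapprox n^{-1/3}$ and $\|f\|_*\lessapprox n^{-1/2}$.

### 5.2 Nuisance estimation

The next lemma replaces independent sample splitting by splitting along a filtration.

**Lemma 5.** Let $1\le J\le\lceil\log n\rceil$. There are signed measures $\widehat q_0,\dots,\widehat q_J$ computed from the data, $\sigma$-fields $\mathcal G_b$, and an event $\mathcal E$ with $P(\mathcal E^c)\lesssim1/n$, such that:

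1. Each $\widehat q_b-q$ is centered, and $\widehat q_0,\dots,\widehat q_{b-1}$ are $\mathcal G_b$-measurable.
2. On $\mathcal E$, $\max_b\|\widehat q_b-q\|_\square\lessapprox n^{-1/2}$.
3. There is a deterministic $\epsilon_n\lessapprox n^{-2/3}$ such that every $\mathcal G_b$-measurable random function $\phi$ with $\|\phi\|_2\le K_2$ and $\|\phi\|_3\le K_3$ satisfies
$$E\,\mathbf 1_{\mathcal E}|(\widehat q_b-q)(\phi)|\lesssim K_2\sqrt{J/n}+K_3\epsilon_n.$$

Let $p\in\mathcal Q_M$ minimize $\|p-\widehat q_0\|_\square$. On $\mathcal E$, the triangle inequality and Lemma 4 give
$$\|p-q\|_\square\lessapprox n^{-1/2},\qquad \|p-q\|_3\lessapprox n^{-1/3},\qquad \|p-q\|_*\lessapprox n^{-1/2}.\tag{5}$$

### 5.3 A higher-order estimator

Suppose that $m=m_\tau\le n^{2/3}$; otherwise $r_n(m)=1$ and the zero estimator suffices. Let $s$ be the largest integer with $2^s\le n/(m\log^{C_1}n)$, for a large constant $C_1$. Set
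$$\widehat u_b=\Pi_s(\widehat q_b-p),\qquad \widehat w_b=\widehat q_b-p-\widehat u_b.$$
With $J=\lceil\log n\rceil$, our estimator is the truncation to $I$ of
$$\Psi(p)+\sum_{j=1}^J\frac1{j!}D^j\Psi(p)[\widehat u_1,\dots,\widehat u_{j-1},\,\widehat u_j+j\widehat w_j].\tag{6}$$
The last argument is a signed measure. By Lemma 1, the derivative is represented in that argument by an $L_3$ function, which we integrate against the measure. The choice of version is immaterial, because the observations have conditional densities.

Taking $J=1$ instead gives the one-step estimator $\Psi(p)+D\Psi(p)[\widehat q_1-p]$, which is defined for every $m$.

**Theorem 2.** For all $M$, $N$, $\tau$ and $T\ge12$,
$$\mathcal R(\Psi_\tau)\lessapprox r_n(m_\tau),\qquad \mathcal R(\Psi^\gamma)\lessapprox\max_{1\le m\le N}m^{-\kappa}r_n(m).$$
The same bounds hold for $\mathcal R^\circ$ with $r_n^\circ$. If $\gamma<k^{-3/4}$, then $\mathcal R(\Psi^\gamma)\lesssim n^{-1/2}$, with no logarithmic factor. The coin design attains all these bounds.

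## 6 The critical discount factors

The quantity $m^{-\kappa}r_n(m)$ changes by a bounded factor when $m$ is multiplied by $k$. Theorems 1 and 2 therefore determine the discounted risk up to logarithms and a factor $N^\varepsilon$, when $T\ge12$, $k\mid N$ and $M\ge M_0(k,\varepsilon)$. Maximizing over $m$ gives the following rates.

| Setting | Rate for $\gamma=k^{-\kappa}$ |
|---|---|
| All triples, $T\le\sqrt N$ | $n^{-1/2}+n^{-2\kappa/3}$ |
| All triples, $T\ge\sqrt N$ | $n^{-1/2}+N^{-\kappa}T^{-1/2}+N^{1/2-\kappa}T^{-1}$ |
| Simple triples | $n^{-1/2}+N^{-\kappa}T^{-1/2}$ |

**Corollary 1.**

1. The bound $\mathcal R(\Psi^\gamma)\lessapprox n^{-1/2}$ holds for every $M$, uniformly in $N$ and $T\ge12$, if and only if $\gamma\le k^{-3/4}$.
2. The same bound for $\mathcal R^\circ$ holds if and only if $\gamma\le k^{-1/2}$.
3. Let $1/2\le\kappa<3/4$ and $T=\lceil12N^b\rceil$, with $b\ge0$. Then $\mathcal R(\Psi^\gamma)\lessapprox n^{-1/2}$ for every $M$ if and only if $b\ge2-2\kappa$.

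*Proof.* Under each stated condition, the rate in the table is $\lesssim n^{-1/2}$. Otherwise it exceeds $n^{-1/2}$ by a positive power of $N$, where we take $T=12$ in the first two parts. Choose $\varepsilon$ smaller than that power. ∎

Thus, for $k^{-3/4}<\gamma<k^{-1/2}$ and large $M$, the efficiency bound is uniformly $O(1/n)$, but no design and estimator attain the root-$n$ rate uniformly. For $\gamma>k^{-1/2}$, even simple triples have worst-case effective sample size $TN^{2\kappa}$, up to the factors above.

**Remark 1 (Scope).** We do not determine the exact exponents at a fixed $M$. The hard network is directed, and the hard schedule depends on $(N,T)$. The fixed-horizon lower bound covers $k^\tau\le N$. We make no claim about limit laws or the computational cost of (6).

## A Proofs of the structural results

### A.1 Proof of Lemma 1

It suffices to treat one unit $i$ in (1). We have $|v/p|\le1/(2\sqrt m)$ and $|1+x|\le1+\operatorname{Re}x+|x|^2/2$. Since $v$ is centered,
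$$1\le\int|p+v|\,dl\le1+1/m.$$
The conditional density $\bar p=|p+v|/\int|p+v|\,dl$ is therefore bounded above and away from zero, and $|\bar p-(p+v)|\lesssim m^{-1/2}$. Let $\bar E$ denote expectation under $(\bar p,g^*,\nu)$. Under this law, every $X_\alpha$ has density $\lesssim1$.

Put
$$s^u_\alpha=\frac u{p+v}(X_\alpha),\qquad S_u=\sum_{\alpha\in V}s^u_\alpha,\qquad W=\prod_{\alpha\in V}\frac{p+v}{\bar p}(X_\alpha).$$
Then $|W|\le(1+1/m)^m\le e$. The first two derivatives of (1) at $p+v$ are
$$\bar E[L(\tau,i)WS_u]\quad\text{and}\quad \bar E\Big[L(\tau,i)W\Big(S_uS_w-\sum_\alpha s^u_\alpha s^w_\alpha\Big)\Big].$$

Now $s^u_\alpha=(u/\bar p)(X_\alpha)+O(m^{-1/2}|u(X_\alpha)|)$, and the leading terms, taken in time order, are martingale differences. Burkholder's inequality [15] states that $\|\sum d_\alpha\|_r\le C_r\|(\sum d_\alpha^2)^{1/2}\|_r$ for martingale differences and $1<r<\infty$. It gives
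$$\|S_u\|_{L_r(\bar E)}\lesssim m^{\max(1/2,1/r)}\|u\|_r,\qquad r\in\{3/2,2,3\}.$$
Hölder's inequality now yields (2).

For the last assertion, take $v=\sum_iz_iv_i$ and apply Cauchy's estimate on the polydisc $|z_i|\le10/j$. This costs a factor $(j/10)^j\le j!\,3^{-j}$. ∎

### A.2 Proof of Lemma 2

By convexity of $\mathcal Q_M$, it suffices to show $|D\Psi(p)[u]|\lesssim\sqrt m\|u\|_*$ for centered $u$. For one unit, this derivative is $\sum_{\alpha\in V}E[L(\tau,i)s_\alpha]$, where $s_\alpha=(u/p)(X_\alpha)$.

Treatments are fixed, and the states in rounds $0,\dots,\tau$ have joint density $\prod_{\alpha'}p(x_{\alpha'})$. Let $\mathcal B_\alpha$ be generated by all these states except the $k+1$ that occur in $X_\alpha$. Given $\mathcal B_\alpha$, the density of $X_\alpha$ is proportional to $p\,\Omega_\alpha$, where $\Omega_\alpha$ is a product of at most $(k+1)^2$ sections of $p$. On the scheduled arm, $\Omega_\alpha\gtrsim1$ and $\|\Omega_\alpha\|_v\lesssim1$. Hence
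$$\tilde s_\alpha:=E[s_\alpha\mid\mathcal B_\alpha]=\frac{\int u\,\Omega_\alpha}{\int p\,\Omega_\alpha},\qquad |\tilde s_\alpha|\lesssim\|u\|_*.$$
The same calculation with an extra factor $l$ bounds the contribution of the root. At every other node, $L(\tau,i)$ is $\mathcal B_\alpha$-measurable, so we may replace $s_\alpha$ by $\tilde s_\alpha$.

Let $\alpha=(t,j)$, and let $\mathcal H$ be generated by the states through round $t-2$ (it is trivial if $t=1$). Since $\mathcal H\subset\mathcal B_\alpha$, we have $E[\tilde s_\alpha\mid\mathcal H]=0$. Moreover, $\tilde s_\alpha$ involves only states in rounds $t-2,\dots,t+1$ at bounded graph distance from $j$, ignoring edge directions.

Consider $\alpha'=(t',j')$ with $t'\le t$. If $t'\le t-3$, then $\tilde s_{\alpha'}$ is $\mathcal H$-measurable. Otherwise, unless $j'$ is within bounded distance of $j$, the states involved in the two variables have no common ancestor after round $t-2$. They are then conditionally independent given $\mathcal H$; for $t=1$ this uses the independence of the initial states.

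Thus $E\tilde s_\alpha\tilde s_{\alpha'}=0$ for all but boundedly many such $\alpha'$. It follows that $E(\sum_\alpha\tilde s_\alpha)^2\lesssim m\|u\|_*^2$, and Cauchy–Schwarz concludes. ∎

## B Proofs of the lower bounds

### B.1 Proof of Lemma 3

Let $L_t(x)$ be the root state, and let $\xi$ have density $\chi$. With probability $\eta$, each node is uniform on $I$. Otherwise, a leaf equals $\xi$ plus $\eta$ times a sign with mean $x$, and an internal node equals
$$\frac\beta k\sum_{j=1}^kf(L_t^j(x))+\xi,$$
where the $L_t^j$ are independent copies of $L_t$.

Using common randomness makes $L_t(x)$ nondecreasing in $x$. Thus $\mu_t(x)=Ef(L_t(x))$ is nondecreasing, and it is continuous because it is a polynomial. By symmetry, $\mu_t(0)=G_t(0)=0$. Also,
$$G_1(x)=\mu_1(x)=(1-\eta)\eta x,\qquad G_{t+1}(x)=(1-\eta)\beta\mu_t(x).$$

Let $V_t=\operatorname{Var}f(L_t(x))$. Then $V_1\le2\eta$. Comparing $f(L_{t+1})$ with the constant $f(\beta\mu_t)$ gives $V_{t+1}\le(\beta^2/k)V_t+2\eta$. Hence, for all $t$ and $x$,
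$$V_t\le\frac{2\eta}{1-\beta^2/k}.\tag{7}$$

Suppose that $\mu_t(x)\le\sqrt\eta$. Replace the inputs $y_j=f(L_t^j(0))$ by $y_j'=f(L_t^j(x))\ge y_j$, one at a time. At step $j$, the value of $f$ at the parent increases by
$$f(\beta y_j'/k+W_j)-f(\beta y_j/k+W_j)\ge0,$$
where $W_j$ collects $\xi$ and the other inputs.

The variable $W_j$ is independent of $(y_j,y_j')$. By (7) and Markov's inequality, $P(|W_j|>\delta/5)\le C_0\eta$, with $C_0$ depending only on $k$ and $\beta$. Since $1.1\delta\beta/k<0.8\delta$, both arguments of $f$ lie in $[-\delta,\delta]$ when $|W_j|\le\delta/5$. The increase then equals $\beta(y_j'-y_j)/k$. Summing over $j$ gives, for small $\eta$,
$$\mu_{t+1}(x)\ge(1-\eta)(1-C_0\eta)\beta\mu_t(x)\ge\lambda\mu_t(x).$$

If $\mu_t(x)>\sqrt\eta$, apply this inequality at a point $x'<x$ where $\mu_t(x')=\sqrt\eta$, and use monotonicity. In both cases $\mu_{t+1}(x)\ge\lambda\min\{\mu_t(x),\sqrt\eta\}$. Induction proves the lemma. ∎

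### B.2 Proof of Theorem 1

Take $\lambda=k^{1/2-\varepsilon/4}$, and fix (3) as in Lemma 3. Every $\theta$ below has Lipschitz constant and variation norm bounded by an absolute constant. All the $q_\theta$ therefore lie in one class $\mathcal Q_{M_0}$, and we may take $M=M_0$.

**Reduction to two trials.** The schedules $g^\tau$ and $g^{\tau-1}$ agree through round $\tau-1$, for $\tau\ge2$. The mean outcome in a round with arm 0 is $(1-\eta)\eta E\theta(Z(t,i))$, which is $O(\|\theta\|_1)$. Hence
$$\Big|\gamma^{1-\tau}\big(\Psi^\gamma_{g^\tau}(q_\theta)-\Psi^\gamma_{g^{\tau-1}}(q_\theta)\big)-\Psi_\tau(q_\theta)\Big|\lesssim\|\theta\|_1,$$
where $\Psi_\tau$ is taken under $g^\tau$.

For a family $\Theta$, let $\mathcal R_2(\Theta)$ be the minimax risk for (4) based on two independent trials, each with an arbitrary adaptive design. Using one trial for each schedule gives
$$\mathcal R(\Psi_\tau)\ge\mathcal R_2(\Theta),\qquad 2\gamma^{1-\tau}\mathcal R(\Psi^\gamma)\ge\mathcal R_2(\Theta)-O\Big(\sup_\Theta\|\theta\|_1\Big).\tag{8}$$
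The first inequality also holds for $\tau=1$.

**The first term.** Let $\Theta$ consist of the constants $0$ and $x=1/(4\sqrt n)$. Both trials can be simulated from $2n$ independent signs with mean $\theta$. The $\chi^2$ divergence between the two laws of these signs is $(1+x^2)^{2n}-1<1/4$. Since $\lambda^\tau\le\sqrt n$, Lemma 3 and Le Cam's two-point argument give
$$\mathcal R_2(\Theta)\gtrsim\lambda^\tau/\sqrt n.\tag{9}$$
For $\tau$ above a constant, this dominates the error term in (8).

For bounded $\tau$, the theorem only asserts bounds of order $n^{-1/2}$. These follow from (9) for $\Psi_\tau$. For $\Psi^\gamma$, use the same two points under $g^1$, where $\Psi^\gamma=(1-\eta)\eta\theta/(1-\gamma)$.

So far the initial law was arbitrary, so the assertions about $\mathcal R^\circ$ are proved. From now on, we use the common shock and take $\tau$ large. All $o(1)$ terms refer to $\tau\to\infty$, uniformly in $N$ and $T$.

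**A family of bumps.** Set
$$h=\tau^3\lambda^{-\tau},\qquad K=\lfloor1/h\rfloor,\qquad S=\lfloor h^{-2}\rfloor,\qquad \omega=\min\Big\{1,\frac1{8M^2nh^3}\Big\}.$$
Then $\omega\gtrsim m^{-\varepsilon}\min\{1,m^{3/2}/n\}$. It remains to prove $\mathcal R(\Psi_\tau)\gtrsim\omega$ and $\mathcal R(\Psi^\gamma)\gtrsim\gamma^\tau\omega$. If $\omega<h$, then $\omega\le\sqrt{\omega h}\le\lambda^\tau/\sqrt n$, and (9) suffices. Assume therefore that $\omega\ge h$.

Choose $K$ disjoint rectangles $B_j\subset I^2$ with sides $h$ and $\omega$. We view them as subsets of $I^k$ through the first two coordinates. Fix a nonzero smooth function $\psi$ with values in $[0,1]$, compactly supported in $(0,1)^2$. Let $\psi_j$ be its rescaling to $B_j$, and let $\Theta$ consist of the functions
$$\theta=h\sum_{j=1}^K\vartheta_j\psi_j,\qquad \vartheta_j\in[-1,1].$$
Their Lipschitz constants are bounded because $\omega\ge h$. Their variation norms are at most $hK\int|\partial_1\partial_2\psi|$, and $\|\theta\|_1\le h\omega=o(\omega)$. By (8), it suffices to prove $\mathcal R_2(\Theta)\gtrsim\omega$.

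**Two priors.** By (4),
$$\Psi_\tau(q_\theta)=h\omega\sum_j\Gamma(\vartheta_j),\qquad \Gamma(x)=\int_{[0,1]^2}G_\tau(hx\psi(y))\,dy.$$
We have $|\Gamma|\le1/2$, $\Gamma(0)=0$, and $\Gamma(\tau^{-3})\ge c_1:=c_0\int\psi$.

Suppose that a polynomial $P$ of degree at most $\tau$ were within $c_1/4$ of $\Gamma$ on $[-1,1]$. Markov's polynomial inequality $\|P'\|_\infty\le\tau^2\|P\|_\infty$ would give
$$c_1/2\le P(\tau^{-3})-P(0)\le1/\tau,$$
which is false for large $\tau$. By Hahn–Banach and Riesz representation, there is thus a signed measure $\sigma$ on $[-1,1]$ of total variation one that annihilates these polynomials and satisfies $\int\Gamma\,d\sigma\ge c_1/4$.

The probability measures $\pi_\pm=|\sigma|\pm\sigma/8$ are at total variation distance $1/8$. Draw the $\vartheta_j$ independently, either all from $\pi_+$ or all from $\pi_-$. The two prior means of $\Psi_\tau$ differ by at least $c_1\omega/32$. Its prior standard deviations are at most $\omega\sqrt h=o(\omega)$.

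**Simulating the trials.** In rounds $t\ge2$, the state vector of each of the $N/k$ disjoint lists falls in $B_j$ with conditional probability at most $M^2h\omega$, whatever the design. Across both trials, the number of such contexts in $B_j$ is therefore dominated by $k\operatorname{Bin}(2n/k,M^2h\omega)$.

This variable has mean at most $S/2$ and variance at most $kS/2$. By Chebyshev's inequality, the probability that any rectangle receives more than $S$ such contexts is at most $2kK/S=o(1)$.

Give the statistician the following information:

- the two initial shocks;
- the values $\vartheta_j$ for the at most two rectangles containing them;
- for each $j$, a supply of $S$ independent signs with mean $h\vartheta_j$.

She can simulate the first round of each trial exactly. For a later draw from $q_\theta(\cdot\mid0,z)$ with $z\in B_j$, she uses the next supplied sign with probability $\psi_j(z)$, and a fair sign otherwise. All other transitions are known. She thus reproduces both adaptive trials, except with probability $o(1)$.

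**Indistinguishability.** Given the shocks, this information is independent across rectangles. A rectangle whose parameter is revealed contributes $1/8$ to the total variation distance between the two mixtures.

For any other rectangle, the signs $e_1,\dots,e_S$ have density $\int\prod_i(1+hxe_i)\,d\pi_\pm(x)$ with respect to fair signs. By orthogonality, the squared $L_2$ distance between these densities is
$$\frac1{16}\sum_{i>\tau}\binom Si h^{2i}\Big(\int x^i\,d\sigma\Big)^2\le\frac1{\tau!}.$$
The two mixture laws of the trials are therefore at total variation distance at most $1/4+K/\sqrt{\tau!}+o(1)=1/4+o(1)$.

Threshold any estimator midway between the two prior means. The error probabilities of this test sum to at least $3/4-o(1)$. Since $\Psi_\tau$ concentrates within $o(\omega)$ of its mean under each prior, the estimator errs by at least $c_1\omega/128$ with probability at least $1/4$ under one of them. Hence $\mathcal R_2(\Theta)\gtrsim\omega$. ∎

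## C Proofs for the analysis of the estimators

### C.1 Proof of Lemma 4

Each $Q_{\mathbf j}$ has norm at most $2^{k+1}$ on every $L_r$, and factors through averaging over dyadic boxes of volume $2^{-|\mathbf j|}$. For the indicator of a half-line, $E_j-E_{j-1}$ produces a function of $L_1$ norm at most $2^{1-j}$. Taking tensor products and integrating against $df$ gives the second of the bounds
$$\|Q_{\mathbf j}\mu\|_\infty\lesssim2^{|\mathbf j|/2}\|\mu\|_\square\quad(2^{|\mathbf j|}\le n),\qquad \|Q_{\mathbf j}f\|_1\lesssim2^{-|\mathbf j|}\|f\|_v.$$
There are at most $(s+1)^{k+1}$ indices with $|\mathbf j|\le s$, and $f=\sum Q_{\mathbf j}f$ in $L_1$. Summation proves the first three claims.

For the last two, take $s=\lfloor\log_2n\rfloor$. For $|\mathbf j|\le s$ and $\|\phi\|_v\le1$,
$$\|Q_{\mathbf j}f\|_3^3\le\|Q_{\mathbf j}f\|_\infty^2\|Q_{\mathbf j}f\|_1\lessapprox\frac1n,\qquad \Big|\int\phi\,Q_{\mathbf j}f\Big|\le\|Q_{\mathbf j}f\|_\infty\|Q_{\mathbf j}\phi\|_1\lessapprox n^{-1/2}.$$
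The remainder $f-\Pi_sf$ has $L_1$ norm $\lessapprox1/n$ and supremum norm $\lessapprox1$, so it satisfies the same bounds. ∎

### C.2 Proof of Lemma 5

We use Freedman's inequality [16]. A martingale with increments bounded by $K$ and total conditional variance at most $V$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2Kx)\}$.

**A sequential subsample.** Each contact list meets at most $k(k-1)$ other lists. We can therefore color the units with $k^2$ colors so that units of the same color have disjoint lists. Fix a largest color class, and order lexicographically the nodes $\alpha=(t,i)$ with $t$ even and $i$ in that class.

Let $\mathcal F_\alpha$ be generated by all data through round $t-2$, by $A(t-1)$, and by the preceding $X_{\alpha'}$. These $\sigma$-fields increase. Because the lists are disjoint, $X_\alpha$ has conditional density $h_\alpha q$ given $\mathcal F_\alpha$, where
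$$h_\alpha(z)=\frac12\prod_{j\in F(i)}q(z_j\mid C(t-1,j)).\tag{10}$$
In particular, $h_\alpha\gtrsim1$ and $\|h_\alpha\|_v\lesssim1$.

Put $T_0=\lfloor T/2\rfloor$. The first sample consists of the selected nodes with $t\le T_0$, and the second of those with $t\ge T_0+3$. Each has size $\gtrsim n$, since $T\ge12$.

**A pilot estimator.** Let $\mathbb P$ be the empirical measure of the first sample, and let $\bar h$ be the average of its $h_\alpha$. Freedman's inequality and a union bound over $\lessapprox n$ boxes give, with probability at least $1-1/n$,
$$\|\mathbb P-\bar hq\|_\square\lessapprox n^{-1/2}.$$

Choose $(h',\check q)$ to minimize $\|\mathbb P-h'\check q\|_\square$. Here $\check q$ ranges over $\mathcal Q_M$, and $h'$ over the closed convex hull of all products of the form (10). Both sets are compact in the supremum norm, so a measurable minimizer exists.

Lemma 4 applies to $f=\bar hq-h'\check q$. Writing $\Delta=q-\check q$, we have $\bar h\Delta=f-\check q\int f\,dl$. On the same event, therefore,
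$$\|\Delta\|_3\lessapprox n^{-1/3}.\tag{11}$$

**Corrected estimators.** Divide the second sample into $J+1$ consecutive blocks of sizes $n_b\gtrsim n/J$. Let $\mathcal G_b$ be $\mathcal F_\alpha$ for the first node of block $b$. Define $\check h_\alpha$ by substituting $\check q$ in (10), and set
$$\widehat q_b(\phi)=\int\phi\check q+\frac1{n_b}\sum_{\alpha\text{ in block }b}\frac{\phi(X_\alpha)-\int\phi(C_\alpha,l)\check q(l\mid C_\alpha)\,dl}{\check h_\alpha(Z_\alpha)}.$$
Assertion 1 is immediate.

Given $\mathcal F_\alpha$, each summand has mean $\int\phi\Delta h_\alpha/\check h_\alpha$ and second moment $\lesssim\|\phi\|_2^2$. Hence
$$(\widehat q_b-q)(\phi)=\mathbb M_b(\phi)+\int\phi\Delta e_b,\qquad e_b=\frac1{n_b}\sum_{\alpha\text{ in block }b}\Big(\frac{h_\alpha}{\check h_\alpha}-1\Big),\tag{12}$$
where $\mathbb M_b(\phi)$ is a martingale average with total conditional variance $\lesssim\|\phi\|_2^2/n_b$.

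**Control of the bias.** Put $\zeta(z)=\sum_a\int|\Delta(l\mid a,z)|^3dl$. Jensen's inequality and telescoping of the product (10) give
$$\|e_b\|_3^3\lesssim\frac1{n_b}\sum_{t=T_0+2}^T\sum_j\zeta(Z(t,j)).$$
Within each color class, $Z(t,j)$ has density at most $M^k$ given the data through round $t-2$ and the preceding terms. This conditioning includes $\check q$.

Since $0\le\zeta\lesssim1$, each conditional expectation of $e^{\zeta(Z(t,j))}$ is at most $\exp\{O(\|\Delta\|_3^3)\}$. By the exponential Markov inequality in each color class, the double sum is $\lesssim n\|\Delta\|_3^3+\log n$ with probability at least $1-k^2/n$. Together with (11), this gives
$$\max_b\|\Delta e_b\|_{3/2}\le\|\Delta\|_3\max_b\|e_b\|_3\lessapprox n^{-2/3}.$$
On the intersection of these events, (12) and Hölder's inequality yield assertion 3.

For assertion 2, take $\phi=\mathbf 1_R$. The bias is $\lessapprox|R|^{1/3}n^{-2/3}\le\sqrt{|R|/n}$, because $|R|\ge1/n$. Freedman's inequality gives the same bound for $\mathbb M_b(\mathbf 1_R)$, simultaneously in $b$ and $R$, with probability at least $1-1/n$. Let $\mathcal E$ be the intersection of all three events. ∎

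### C.3 Proof of Theorem 2

All fixed-horizon estimators take values in $I$, so $\mathcal E^c$ contributes $O(1/n)$ to their risks. For simple triples, Lemma 2 and (5) show that $\Psi(p)$ attains $r_n^\circ(m_\tau)$ up to logarithms. We turn to (6), with $m\le n^{2/3}$.

**The deterministic expansion.** Put $u=\Pi_s(q-p)$ and $w=q-p-u$. If $C_1$ is large enough, Lemmas 4 and 5 and (5) imply, on $\mathcal E$,
$$\|u\|_\infty,\ \max_b\|\widehat u_b\|_\infty\le\rho/10,\qquad \|w\|_1\lessapprox m/n,\qquad \|w\|_3\lessapprox n^{-1/3}.$$
By Cauchy–Schwarz and $m\le n^{2/3}$,
$$\|w\|_2^2\le\|w\|_1^{1/2}\|w\|_3^{3/2}\lessapprox\sqrt m/n,\qquad \sqrt m\,(\|w\|_2+\|w\|_3)\lessapprox1.\tag{13}$$

Every point on the segment from $p+u$ to $q$ is an element of $\mathcal Q_M$ plus a centered function bounded by $\rho$. Taylor's formula and (2) therefore give
$$\begin{aligned}
\Psi(q)&=\Psi(p+u)+D\Psi(p+u)[w]+O(m\|w\|_2^2)\\
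&=\Psi(p)+\sum_{j\ge1}\frac1{j!}D^j\Psi(p)[u,\dots,u,u+jw]+O(m\|w\|_2^2).
\end{aligned}\tag{14}$$
By (13), the remainder is $\lessapprox m^{3/2}/n$. By Lemma 1, the $j$th summand is $O(3^{-j}\sqrt m)$. The terms with $j>J$ thus total $O(\sqrt m/n)$.

**The stochastic error.** By multilinearity, the difference between the $j$th terms of (6) and (14) is
$$\frac1{j!}D^j\Psi(p)[\widehat u_1,\dots,\widehat u_{j-1},(\widehat u_j-u)+j(\widehat w_j-w)]$$
plus the sum over $1\le b<j$ of
$$\frac1{j!}D^j\Psi(p)[\widehat u_1,\dots,\widehat u_{b-1},\widehat u_b-u,u,\dots,u,u+jw].$$
We have $\widehat u_b-u=\Pi_s(\widehat q_b-q)$ and $\widehat w_b-w=(1-\Pi_s)(\widehat q_b-q)$. Each displayed term therefore has the form $(\widehat q_b-q)(\phi)$ with $\phi$ measurable with respect to $\mathcal G_b$, where $b=j$ for the first term.

On $\mathcal E$, Lemma 1, duality, (13) and the $L_r$ bounds for $\Pi_s$ give
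$$\|\phi\|_2\lessapprox m^{1/2},\qquad \|\phi\|_3\lessapprox m^{2/3}.$$
Replace $\phi$ by zero whenever these bounds fail. This preserves measurability and changes nothing on $\mathcal E$.

By Lemma 5, each term has expected absolute value on $\mathcal E$ that is $\lessapprox\sqrt{m/n}+(m/n)^{2/3}\lesssim\sqrt{m/n}$. There are at most $J^2$ terms, so $\mathcal R(\Psi_\tau)\lessapprox r_n(m_\tau)$.

**The discounted parameter.** Sum the fixed-horizon estimators with weights $\gamma^{\tau-1}$. Let $\tau_N=\lfloor\log_kN\rfloor$. The first $\tau_N$ terms satisfy the claimed bound. For $\tau>\tau_N$, we have $m_\tau\le k\tau\,k^{\tau_N}$, so
$$r_n(m_\tau)\le(k\tau)^{3/2}r_n(k^{\tau_N}).$$
These terms contribute $\lessapprox\gamma^{\tau_N}r_n(k^{\tau_N})$. The same argument applies to $r_n^\circ$.

Finally, let $\kappa>3/4$, and use the truncated one-step estimator at every horizon. By Lemmas 1 and 5 and (5), its risk at horizon $\tau$ is
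$$\lesssim\sqrt{k^\tau/n}+\min\{1,k^\tau\epsilon_n'\},\qquad \epsilon_n'\lessapprox n^{-2/3}.$$
Choose $3/4<\kappa'<\min\{\kappa,1\}$, and use $\min\{1,x\}\le x^{\kappa'}$. The discounted sum of these risks is $\lesssim n^{-1/2}+(\epsilon_n')^{\kappa'}\lesssim n^{-1/2}$. ∎
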